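\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rim}{rim}
\DeclareMathOperator{\dist}{dist}

\title{Approximation thresholds for the interval ordering problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the interval ordering problem, intervals with rational endpoints are put in sequence, and each of them pays $f(x)$, where $x$ is the length that its predecessors leave uncovered. D\"urr, Queyranne, Spieksma, Talla Nobibon and Woeginger exhibited one cost function $f$ that admits no constant approximation ratio, unless $P=NP$.

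Assuming $P\neq NP$, we determine the exact approximation threshold of every nonnegative cost function that is semialgebraic over $\mathbb Q$ and continuous at $0$. If such a function is continuous everywhere, then either there is a fully polynomial-time approximation scheme (FPTAS), or approximation within $2^{N^{1-\eps}}$ is NP-hard for inputs of $N$ bits. We also give an FPTAS for every nonnegative monotone or quasi-concave cost function that can be evaluated in polynomial time. For the function of D\"urr et al., we show that recognizing instances of cost zero is NP-complete.
\end{abstract}

\section{Introduction}

Let $\I$ be a family of $n$ nonempty intervals $I_j=[a_j,b_j)$ with rational endpoints, encoded in $N$ bits. Once the intervals are put in sequence, the \emph{exposed part} of an interval consists of its points that belong to no earlier interval. The total length of this part is its \emph{exposed length}. A fixed cost function $f:[0,\infty)\to[0,\infty)$ turns exposed lengths into costs. The following problem is due to D\"urr, Queyranne, Spieksma, Talla Nobibon and Woeginger~\cite{durr}.

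\begin{definition}
{\bf The Interval Ordering Problem:} Given $\I$, find a permutation $\alpha$ of $\{1,\ldots,n\}$ of minimum cost
\[
\sum_{k=1}^n f\Big(\Big|I_{\alpha(k)}\setminus\bigcup_{j<k}I_{\alpha(j)}\Big|\Big).
\]
\end{definition}

An algorithm has \emph{ratio} $\rho$ if its ordering always costs at most $\rho$ times the optimum. The \emph{approximation threshold} of $f$ is the infimum of the constant ratios $\rho\ge1$ achievable in polynomial time, or $\infty$ if there are none. A PTAS achieves ratio $1+\eps$ in polynomial time for every fixed $\eps>0$, and an FPTAS does so in time polynomial in $N$ and $1/\eps$. The next two examples follow from our results, assuming $P\ne NP$. They show how sensitive the threshold is to the choice of $f$.

\begin{example}\label{ex:poly}
The cost function $x^2(x-1)^2$ has an FPTAS. For the cost function $x^3(x-1)^2$, no polynomial-time algorithm has ratio $2^{N^{0.99}}$.
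\end{example}

\begin{example}\label{ex:dip}
Let $\rho>1$ be rational, and let $f(2)=1$. If $f(x)=\rho$ for all $x\neq2$, then there is a PTAS but no FPTAS. If instead $f(x)=\rho\min\{x,1\}$ for all $x\ne2$, then the threshold is exactly $\rho$.
\end{example}

Our main result, Theorem~\ref{th:main}, covers every nonnegative $f$ that is semialgebraic over $\mathbb Q$ and continuous at $0$. We define a number $\theta(f)\in[1,\infty]$ from the zeros and the discontinuities of $f$, and prove that it is the threshold of $f$, unless $P=NP$. The theorem also tells which of these functions have an FPTAS, and it excludes the ratio $2^{N^{1-\eps}}$ whenever $\theta(f)=\infty$. Two further results concern functions outside this class. Every nonnegative monotone or quasi-concave function that can be evaluated in polynomial time has an FPTAS (Theorem~\ref{th:general}). For the function used in~\cite{durr} to exclude constant ratios, no ratio at all is achievable unless $P=NP$ (Theorem~\ref{th:zero}).

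Section~\ref{sec:motivation} reviews earlier work and defines $\theta(f)$. Section~\ref{sec:algorithms} contains the algorithms, and Section~\ref{sec:complexity} the matching lower bounds. Section~\ref{sec:conclusion} lists open questions.

\section{Motivation}\label{sec:motivation}

The problem arose in the reconstruction of protein backbones, where $f(x)=2^x$. D\"urr et al.~\cite{durr} solved several special cases in polynomial time. They also proved that the general problem is NP-hard and has no constant ratio unless $P=NP$. Their reduction uses the function that is $0$ at the powers of two and equals $x$ elsewhere.

Later work has concentrated on exact solutions. Pawlowski and Froese~\cite{pf} gave an $O(n^32^n)$ algorithm for arbitrary $f$, and $O(n^5)$ algorithms when $f-f(0)$ is subadditive or superadditive, which includes $2^x$. They also proved NP-hardness for certain strictly monotone, continuous, piecewise linear functions. Souza, da Rocha and Lavor~\cite{souza} reduced the time in the superadditive case to $O(n^4)$. They further allowed every interval its own cost function, and showed that this variant is NP-hard already for multiples of $x^2$. We are not aware of an earlier approximation scheme for an NP-hard case.

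Thus very simple functions make exact optimization hard, whereas the inapproximability result of~\cite{durr} rests on a function with infinitely many discontinuities. This raises the question of which features of $f$ obstruct approximation. For semialgebraic functions that are continuous at $0$ there are just two, which we now define.

\paragraph{Notation.}
We call $f$ \emph{evaluable} if, for rationals $x\geq0$ and $\delta>0$, a rational in $[f(x),(1+\delta)f(x)]$ can be found in time polynomial in $1/\delta$ and the size of the input. We call $f$ \emph{semialgebraic} if its graph is described by a finite Boolean combination of polynomial inequalities with rational coefficients. Examples are piecewise polynomial and piecewise rational functions with rational data, and their square roots. We use three standard facts about a semialgebraic $f$; see~\cite{bcr,dm}.
\begin{enumerate}
\item[(F1)] There are algebraic \emph{breakpoints} $0=t_0<t_1<\cdots<t_s$, with $s\ge1$, such that on each \emph{piece} $(t_0,t_1),\ldots,(t_s,\infty)$ the function is continuous, and either constant or strictly monotone.
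\item[(F2)] A real semialgebraic function $g(h)$ either vanishes for all small $h>0$, or equals $(c+o(1))h^p$ as $h\downarrow0$, with $c\neq0$ and $p$ rational. This applies to $f(t\pm h)$, to $f(1/h)$, and to $f(t\pm h)-f(t\pm)$ if the one-sided limit $f(t\pm)$ is finite.
\item[(F3)] The function is evaluable. Indeed, the relation $f(x)\le y$ is given by a fixed quantifier-free formula. Root bounds place a nonzero value $f(x)$ between $2^{-O(b)}$ and $2^{O(b)}$ if $x$ has $b$ bits, so bisection applies.
\end{enumerate}
Since $f\geq0$, on every piece $f$ is either positive throughout or identically zero.

For $t>0$ let $\rim(t)=\min\{f(t-),f(t+)\}\in[0,\infty]$. Every $t>0$ has a left and a right \emph{side}, while $0$ has only a right side. The \emph{order} of a side is $0$ if $f(t\pm)>0$. It is $\infty$ if $f(t\pm h)=0$ for all small $h>0$. Otherwise it is the number $p>0$ with $f(t\pm h)=\Theta(h^p)$. Let $\ord(t)$ be the largest order of a side of $t$. For a polynomial, this is the multiplicity of $t$ as a root. Away from the breakpoints $\ord(t)$ is $0$ or $\infty$, so we may put
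\[
\mu=\begin{cases}\ord(0)&\text{if $f$ vanishes on the last piece,}\\
\max_{t\geq0}\ord(t)&\text{otherwise.}\end{cases}
\]

\begin{definition}
A {\bf dip} is a rational $t>0$ with $f(t)<\rim(t)$. Its {\bf depth} is $\rim(t)/f(t)\in(1,\infty]$, and it is {\bf bounded} if $\rim(t)<\infty$. A {\bf notch} is a real $t>0$ with $0<\ord(t)<\mu$.
\end{definition}

Dips and notches are breakpoints, so there are finitely many of them.

\begin{definition}
For a semialgebraic $f\geq0$ that is continuous at $0$, the number $\theta(f)$ is given by the first line that applies:
\[
\theta(f)=\begin{cases}
\infty&\text{if $f$ has an unbounded dip,}\\
1&\text{if $f(0)>0$,}\\
\infty&\text{if $f$ has a notch,}\\
\text{the largest depth of a dip}&\text{if $f$ has a dip,}\\
1&\text{otherwise.}
\end{cases}
\]
\end{definition}

\section{Some approximable cases}\label{sec:algorithms}

We first reduce the problem to a sequence of path problems. We then treat arbitrary evaluable cost functions, and finally semialgebraic ones. Throughout this section $f\ge0$ is evaluable, $\eps\in(0,1]$ is rational, and $\delta=\eps/(10n)$.

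\subsection{From orderings to paths}

A \emph{block} is an interval that is the union of one or more members of $\I$. There are at most $n^2$ blocks. For a block $B$, let $\I(B)$ consist of the members of $\I$ contained in $B$, and let $\opt(B)$ be the optimal cost for $\I(B)$. The connected components of $\bigcup\I$ are blocks and can be ordered independently. Our algorithms visit the blocks by increasing length, and store one ordering of $\I(B)$ for each $B$. We write $A(B)$ for its cost.

For a block $B=[a,b)$ and $J\in\I(B)$, we define an acyclic digraph $G(B,J)$. Its vertices are the endpoints of the members of $\I(B)$. An arc $e$ from $u$ to $v>u$ is identified with $[u,v)$ and has \emph{width} $v-u$. There are two kinds of arcs, which may be parallel.
\begin{itemize}
\item There is a \emph{gap arc} if $u,v$ are consecutive vertices and $[u,v)\subseteq J$. It has \emph{length} $\ell(e)=v-u$, and $A(e)=0$.
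\item There is a \emph{block arc} if $[u,v)$ is a block that does not contain $J$, and if $u=a$ or $v=b$ or $[u,v)\subseteq J$. It has length $\ell(e)=0$, and $A(e)=A([u,v))$. It is \emph{outer} if $u=a$ or $v=b$, and \emph{inner} otherwise.
\end{itemize}
Let $k(e)$ count the members of $\I(B)\setminus\{J\}$ whose left endpoint lies in $e$, omitting those contained in $e$ if $e$ is a block arc. The \emph{cost} of $e$ is $c(e)=A(e)+k(e)f(0)$. We extend $\ell,A,k,c$ additively to paths. Unless stated otherwise, a path leads from $a$ to $b$.

A path $P$ has fewer than $2n$ arcs, and they partition $B$. Exactly $k(P)$ members of $\I(B)\setminus\{J\}$ are contained in no block arc of $P$; we call them \emph{postponed}. The path defines an ordering of $\I(B)$: first the stored orderings of its block arcs, then $J$, then the postponed intervals. The exposed part of $J$ is the union of the gap arcs, so this ordering costs
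\[
\val(P)=c(P)+f(\ell(P)).
\]
Both $c(e)$ and $\val(P)$ are sums of at most $n$ values of $f$. Hence they can be estimated with small relative error in polynomial time.

The next lemma is the recursion of Pawlowski and Froese~\cite[Lemma~1]{pf}, expressed in terms of paths.

\begin{lemma}\label{lem:recursion}
For every block $B$ there are $J\in\I(B)$ and a path $P$ in $G(B,J)$ such that
\[
\opt(B)\geq\sum_{\text{\rm block arcs }e\in P}\opt(e)+k(P)f(0)+f(\ell(P)).
\]
\end{lemma}
\begin{proof}
In an optimal ordering, let $J$ be the last interval whose exposed part $E$ is nonempty. The union of its predecessors is $B\setminus E$. The components of $B\setminus E$ are blocks that do not contain $J$. A component that reaches neither end of $B$ has points of $E\subseteq J$ on both sides, and hence lies in $J$. So the components are block arcs. Together with the gap arcs in $E$ they form a path $P$.

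Every successor of $J$ costs $f(0)$. Moving the successors contained in $B\setminus E$ to just before $J$ changes no exposed part. Afterwards the successors of $J$ are the postponed intervals, and its predecessors are the members of the families $\I(e)$ of the block arcs. These arcs are disjoint, so $\I(e)$ costs at least $\opt(e)$.
\end{proof}

For $\theta\geq1$ we put
\[
\Phi_\theta(P)=A(P)+\theta\big(k(P)f(0)+f(\ell(P))\big)\ \geq\ c(P)+\theta f(\ell(P)).
\]
A list of paths of $G(B,J)$ is \emph{$\theta$-good} if for every path $P$ it contains a path $P'$ with $\val(P')\leq(1+4\delta)\Phi_\theta(P)$. The factor $\theta$ is not applied to $A(P)$, and therefore it does not accumulate along the recursion.

\begin{lemma}\label{lem:good}
Suppose that for every block $B$ we compute $\theta$-good lists for all $J\in\I(B)$, and store the ordering of a listed path whose value is at most $1+\delta$ times the least listed value. Then $A(B)\leq(1+\eps)\theta\opt(B)$ for all $B$.
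\end{lemma}
\begin{proof}
We show $A(B)\leq\exp(5\delta|\I(B)|)\,\theta\opt(B)$ by induction. Take $J$ and $P$ from Lemma~\ref{lem:recursion}. Every block arc $e$ has $|\I(e)|<|\I(B)|$. Therefore
\[
A(B)\leq(1+\delta)(1+4\delta)\Phi_\theta(P)\leq\exp(5\delta)\exp\big(5\delta(|\I(B)|-1)\big)\,\theta\opt(B).
\]
Finally, $\exp(5\delta n)=\exp(\eps/2)\leq1+\eps$.
\end{proof}

From now on we fix $G=G(B,J)$ and look for a good list. Minimizing $\val$ is a non-additive shortest path problem. Approximation schemes for such problems are known under growth conditions on the objective~\cite{tz,yn}, which we cannot assume here.

\subsection{Arbitrary cost functions}

We round the costs, as in schemes for restricted shortest paths~\cite{hassin}, and we keep the lengths exact. Among lengths that are close together we retain only the extreme ones. This idea comes from the SUBSET SUM scheme of Kellerer et al.~\cite{kmps}; see also Bringmann and Nakos~\cite{bn}. We retain two lengths at each extreme, which will let us avoid exceptional arguments of $f$.

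Given rationals $R,h\geq0$, divide $[0,\infty)$ into \emph{cells}. One cell is $[R,\infty)$. The others are the nonempty sets $[ih,(i+1)h)\cap[0,R)$ with integer $i$ if $h>0$, and the single points of $[0,R)$ if $h=0$. Put
\[
d(x,z)=\big|\min\{x,R\}-\min\{z,R\}\big|.
\]
Two numbers in the same cell satisfy $d(x,z)\leq h$. Adding the same nonnegative number to $x$ and $z$ does not increase $d(x,z)$.

\begin{lemma}\label{lem:thin}
Let $W\ge0$ be rational, and let $H$ be a subgraph of $G$ whose arcs cost at most $W$. Suppose that for each vertex $v$ the lengths of the $a$--$v$ paths in $H$ meet at most $M$ cells. In time polynomial in $N$, $1/\delta$, $M$ and the sizes of $W,R,h$, one can compute a list of paths with the following property. For every path $P$ of $H$, the listed paths of cost at most $c(P)+\delta W$ include either
\begin{itemize}
\item[(i)] a path of length $\ell(P)$, or
\item[(ii)] four paths of lengths $x_1<x_2<\ell(P)<z_1<z_2$ with $d(x_1,z_2)\leq4nh$.
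\end{itemize}
\end{lemma}
\begin{proof}
Let $\tau=\delta W/(4n)$. For each arc compute an integer $\hat c(e)\in[0,4n/\delta+1]$ with $|c(e)-\tau\hat c(e)|\leq\tau$, taking $\hat c(e)=0$ if $W=0$. Paths have $O(n^2/\delta)$ possible rounded costs. Two paths of equal rounded cost differ in true cost by at most $4n\tau=\delta W$.

We compute sets $\Lambda(v,q)$ of lengths of $a$--$v$ paths of rounded cost $q$, with one path recorded for each length. Start from $\Lambda(a,0)=\{0\}$ and $\Lambda(a,q)=\emptyset$ for $q\ne0$. For the other vertices, from left to right, form
\[
U(v,q)=\bigcup_{e=[u,v)\text{ in }H}\big(\Lambda(u,q-\hat c(e))+\ell(e)\big).
\]
Obtain $\Lambda(v,q)$ by keeping the two smallest and the two largest numbers of $U(v,q)$ in each cell. Then $|\Lambda(v,q)|\leq4M$, which gives the time bound. The list consists of the paths recorded at $b$.

Consider an $a$--$v$ path with $j$ arcs, rounded cost $q$ and length $y$. We claim that $\Lambda(v,q)$ contains either $y$, or two numbers below $y$ and two above $y$, all within $d$-distance $jh$ of $y$. This holds for $j=0$. For $j>0$, induction shows that $U(v,q)$ has this property with $(j-1)h$ in place of $jh$. If $y\in U(v,q)$ and $y$ is discarded, then its cell keeps two smaller and two larger numbers. If $y\notin U(v,q)$, consider the two numbers below $y$. Either both are kept, or one is discarded and its cell keeps two still smaller numbers. These are within $d$-distance $jh$ of $y$. The numbers above $y$ are treated symmetrically. The claim for $v=b$ proves the lemma.
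\end{proof}

For each arc fix a rational $w(e)$ with $c(e)\leq w(e)\leq2c(e)$. We always let $W$ range over these $O(n^2)$ numbers, and we write $G_W$ for the subgraph formed by the arcs with $w(e)\leq W$. Taking $W=\max_{e\in P}w(e)$ shows that
\begin{equation}\label{eq:guess}
\text{every path $P$ lies in some $G_W$ with $W\leq2c(P)$.}
\end{equation}

\begin{theorem}\label{th:general}
Let $f\geq0$ be evaluable, and let $\rho\geq1$ satisfy
\begin{equation}\label{eq:rho}
\min\{f(x),f(z)\}\leq\rho f(y)\qquad\text{for all }0<x<y<z.
\end{equation}
Then ratio $(1+\eps)\rho$ is achievable in time polynomial in $N$ and $1/\eps$. In particular, there is an FPTAS if $f$ is monotone, or more generally quasi-concave, on $(0,\infty)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:thin} to every $G_W$ with $R=h=0$, so that $M=1$, and merge the lists. Given $P$, choose $W$ as in~\eqref{eq:guess}. In case~(ii) we have $x_2>0$, so~\eqref{eq:rho} applies to $x_2<\ell(P)<z_1$. In both cases we find a listed $P'$ with $c(P')\leq(1+2\delta)c(P)$ and $f(\ell(P'))\leq\rho f(\ell(P))$. Hence the list is $\rho$-good, and Lemma~\ref{lem:good} applies. Quasi-concavity is condition~\eqref{eq:rho} with $\rho=1$.
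\end{proof}

\begin{remark}
Theorem~\ref{th:general} remains true if each interval $I$ has its own cost function $f_I\ge0$, provided that these functions satisfy~\eqref{eq:rho} and are evaluable within a common polynomial time bound. Replace $k(e)f(0)$ by the sum of $f_I(0)$ over the intervals counted by $k(e)$, and $f(\ell(P))$ by $f_J(\ell(P))$; the proofs are otherwise unchanged. This gives an FPTAS for the NP-hard case of~\cite{souza} in which each $f_I$ is a positive rational multiple of $x^2$.
\end{remark}

\subsection{Semialgebraic cost functions}

Let $f$ be semialgebraic, and fix an integer $R\geq t_s+1$. Put $\bar f(y)=\rim(y)$ if $y$ is a dip, and $\bar f(y)=f(y)$ otherwise. Let
\[
\nu=\min\{\ord(t):t>0,\ \ord(t)>0\},
\]
with $\nu=\infty$ if there is no such $t$. If $\nu=\infty$, every power with exponent $1/\nu$ is read as $1$.

\begin{lemma}\label{lem:local}
There is a number $\kappa>0$, with $1/\kappa$ polynomially bounded in $1/\delta$, for which the following holds. If $V\geq0$ and $4nh\leq\kappa\min\{1,V\}^{1/\nu}$, then for every path $P$ of $H$ the list of Lemma~\ref{lem:thin} contains a path $P'$ with
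\begin{equation}\label{eq:local}
\val(P')\leq c(P)+\delta(W+V)+(1+\delta)\bar f(\ell(P)).
\end{equation}
\end{lemma}
\begin{proof}
Only case~(ii) needs an argument. Let $y=\ell(P)$ and $\Delta=4nh$. We will have $\Delta\leq\Delta_0$, where $\Delta_0<1$ is a sufficiently small constant, less than the distance between any two breakpoints. Then we can choose $x\in\{x_1,x_2\}$ and $z\in\{z_1,z_2\}$ that are not breakpoints. We claim that
\begin{equation}\label{eq:sandwich}
\min\{f(x),f(z)\}\leq(1+C\Delta^\beta)\bar f(y)+C\Delta^\nu,
\end{equation}
where $C,\beta>0$ depend only on $f$, and $\Delta^\infty=0$.

If $x$ and $z$ lie in the same piece, then monotonicity bounds the left side by $f(y)$. Otherwise $x<t_s$, and $d(x,z)<1$ forces $z<R$. So $z-x\leq\Delta$, and exactly one breakpoint $t>0$ lies between $x$ and $z$.

\emph{Case 1: $\rim(t)=\infty$.} If $y=t$, then $\bar f(y)=\infty$. Otherwise the left side is at most $f(y)$, because $f$ increases on $[x,t)$ and decreases on $(t,z]$.

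\emph{Case 2: $\rim(t)=0$.} One of $x,z$ lies on a side of $t$ of order $\ord(t)\geq\nu$. Its $f$-value is $O(\Delta^\nu)$.

\emph{Case 3: $0<\rim(t)<\infty$.} Consider the points within distance $\Delta$ of $t$. On a side with limit $\rim(t)$, their values are $(1\pm O(\Delta^\beta))\rim(t)$ by~(F2). On a side with a larger limit, their values exceed $\rim(t)$. Also $\bar f(y)\geq\rim(t)$ if $y=t$. Hence the left side is at most $(1+O(\Delta^\beta))\rim(t)$, while $\bar f(y)\geq(1-O(\Delta^\beta))\rim(t)$.

There are finitely many breakpoints, so~\eqref{eq:sandwich} follows. The choice
\[
\kappa=\min\{\Delta_0,(\delta/C)^{1/\beta},(\delta/C)^{1/\nu}\}
\]
gives $C\Delta^\beta\leq\delta$ and $C\Delta^\nu\leq\delta V$, and thus~\eqref{eq:local}.
\end{proof}

For rational $V$, let $h(V)$ be a rational of polynomial size that is permitted by Lemma~\ref{lem:local} and is at least half the largest permitted value. If $\nu=\infty$, or if $V$ is at least a positive constant, then the total number of cells is polynomial in $n$ and $1/\delta$. The difficulty lies with very cheap paths, for which $V$ must be tiny. We deal with them in two different ways, according to the value of $f(0)$.

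\subsubsection{Covered intervals have positive cost}

If $f(0)>0$, then a cheap path postpones few intervals, and we can guess which ones.

\begin{theorem}\label{th:positive}
Let $f\geq0$ be semialgebraic with $f(0)>0$. If all dips of $f$ are bounded, then there is a PTAS. If $f$ has no dip, then there is an FPTAS.
\end{theorem}
\begin{proof}
Let $D$ be the largest value of $\rim(t)$ at a dip, or $D=0$ if there is no dip. Put $K=\lceil D/(\eps f(0))\rceil$. We build a $(1+\eps)$-good list in two parts.

\emph{Paths with $k(P)\leq K$.} For every $S\subseteq\I(B)\setminus\{J\}$ with $|S|\leq K$, let $U_S$ be the union of the members of $\I(B)\setminus(S\cup\{J\})$. Consider the subgraph formed by the block arcs inside $U_S$ and the gap arcs disjoint from $U_S$. All its paths have length $|B\setminus U_S|$. If it has a path, list one whose cost is within a factor $1+\delta$ of the minimum. If $S$ is the set postponed by $P$, then $U_S$ is the union of the block arcs of $P$. So $P$ lies in this subgraph, and the listed path has value at most $(1+\delta)\val(P)$.

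\emph{Paths with $k(P)>K$.} Fix a rational constant $V\in(0,f(0)]$, and apply Lemma~\ref{lem:thin} to every $G_W$ with $h=h(V)$. Since $k(P)>K$, we have $V\leq c(P)$ and $\bar f(\ell(P))\leq f(\ell(P))+\eps k(P)f(0)$. Now~\eqref{eq:guess} and~\eqref{eq:local} give a listed $P'$ with
\[
\val(P')\leq(1+3\delta)\big(c(P)+\eps k(P)f(0)+f(\ell(P))\big)\leq(1+3\delta)\Phi_{1+\eps}(P).
\]

Lemma~\ref{lem:good} yields the ratio $(1+\eps)^2$. The time is $(n+1)^K$ times a polynomial in $N$ and $1/\eps$, and $K=0$ if there is no dip.
\end{proof}

\subsubsection{Covered intervals are free}

Now suppose that $f(0)=0$, that $f$ is continuous at $0$, and that $\theta(f)<\infty$. Thus $f$ has no notch, and every dip has finite depth. We will take $V=W$. There may then be exponentially many cells, but we show that the relevant paths meet only a few of them.

In the next two lemmas we also assume $\nu<\infty$. The absence of notches then gives $\mu\leq\nu$. Define
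\[
\gamma=\begin{cases}
\infty&\text{if }\lim_{x\to\infty}f(x)>0,\\
t_s&\text{if $f$ decreases strictly to $0$ on the last piece,}\\
t_1/2&\text{if $f$ vanishes on the last piece.}
\end{cases}
\]
An inner arc is \emph{large} if its stored ordering has an exposed length greater than $\gamma$, and \emph{small} otherwise. Let $K=\lfloor t_s/\gamma\rfloor$, a constant that depends only on $f$.

\begin{lemma}\label{lem:large}
If a path $P$ has more than $K$ large arcs, then some path $P^\circ$ without inner arcs satisfies $\val(P^\circ)\leq\val(P)$.
\end{lemma}
\begin{proof}
There is a large arc $e$ on $P$, so $\gamma<\infty$. Inner arcs lie in $J$, and we obtain $P^\circ$ by replacing all of them with gap arcs. Since $f(0)=0$, gap arcs are free. Hence $c(P^\circ)\leq c(P)-c(e)$, and also $\ell(P^\circ)>(K+1)\gamma>t_s$. If $f$ vanishes on the last piece, then $f(\ell(P^\circ))=0$. Otherwise the stored ordering of $e$ has an exposed length $x$ with $t_s<x\leq\ell(P^\circ)$, and so $f(\ell(P^\circ))\leq f(x)\leq c(e)$.
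\end{proof}

\begin{lemma}\label{lem:cells}
Let $H$ be a subgraph of $G_W$ with at most $K$ large arcs, and let $h=h(W)$. For every vertex $v$, the number of cells met by the lengths of the $a$--$v$ paths in $H$ is polynomially bounded in $n$ and $1/\delta$.
\end{lemma}
\begin{proof}
Every real $t\in[0,\gamma]$ has $\ord(t)\leq\mu\leq\nu$. In the first two cases of the definition of $\gamma$, this follows from the definition of $\mu$. In the third case $\ord(0)=\mu$ is finite, so $f$ is positive on $(0,t_1)$ and $\ord(t)=0$ there. Consequently the set $Z=\{t\in[0,\gamma]:\ord(t)>0\}$ consists of breakpoints. It contains $0$, because $f$ is continuous at $0$.

There is a constant $c_0\in(0,1]$ with
\begin{equation}\label{eq:growth}
f(x)\geq c_0\min\{1,\dist(x,Z)\}^\nu\qquad\text{for all rational }x\in[0,\gamma].
\end{equation}
Indeed, such a bound holds near each $t\in Z$, since the sides of $t$ have order at most $\nu$. At any other $t\in[0,\gamma]$ both one-sided limits are positive. If this $t$ is rational, then also $f(t)>0$, as no dip has infinite depth. So $f$ is bounded away from zero on the rationals near $t$. Compactness, together with the positive limit at infinity when $\gamma=\infty$, gives~\eqref{eq:growth}.

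If $W\geq c_0$, then the total number of cells is polynomial. So let $W<c_0$, and put $\omega=(W/c_0)^{1/\nu}$. An exposed length $x$ in the stored ordering of a small arc of $H$ satisfies $x\le\gamma$ and $f(x)\leq W$. By~\eqref{eq:growth}, it lies within $\omega$ of $Z$.

The length of an $a$--$v$ path is $v-a$ minus the total width of its block arcs. The total width of its outer and large arcs has $O(2^Kn^2)$ possible values. The total width of its small arcs is the sum of the exposed lengths in their stored orderings, of which there are at most $n$. It therefore lies within $n\omega$ of a sum of at most $n$ elements of $Z$, and there are at most $(n+1)^{|Z|}$ such sums. So all path lengths lie in $O(n^{|Z|+2})$ windows of width $2n\omega$. If $W=0$, each window is a point. Otherwise each window meets at most $2+2n\omega/h(W)=O(n^2/\kappa)$ cells.
\end{proof}

\begin{theorem}\label{th:free}
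Let $f\geq0$ be semialgebraic and continuous at $0$, with $f(0)=0$ and $\theta(f)<\infty$. Then ratio $(1+\eps)\theta(f)$ is achievable in time polynomial in $N$ and $1/\eps$.
\end{theorem}
\begin{proof}
Write $\theta=\theta(f)$, and note that $\bar f\leq\theta f$. If a path $P$ lies in a subgraph $H$ of $G_W$ with $W\leq2c(P)$, then~\eqref{eq:local} with $V=W$ gives a listed $P'$ with
\begin{equation}\label{eq:free}
\val(P')\leq(1+4\delta)c(P)+(1+\delta)\theta f(\ell(P))\leq(1+4\delta)\Phi_\theta(P).
\end{equation}
If $\nu=\infty$, we apply Lemma~\ref{lem:thin} to every $G_W$ with $h=h(W)$. The number of cells is polynomial, and the merged list is $\theta$-good by~\eqref{eq:guess} and~\eqref{eq:free}.

If $\nu<\infty$, we first list the $O(n^2)$ paths without inner arcs. Then, for every $W$ and every set $S$ of at most $K$ large arcs, we delete from $G_W$ the large arcs outside $S$ and apply Lemma~\ref{lem:thin} with $h=h(W)$. By Lemma~\ref{lem:cells} this takes polynomial time. Paths with more than $K$ large arcs are handled by Lemma~\ref{lem:large}, and all others by~\eqref{eq:guess} and~\eqref{eq:free}. So the merged list is again $\theta$-good. In both cases Lemma~\ref{lem:good} completes the proof.
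\end{proof}

\section{Complexity results}\label{sec:complexity}

We now prove lower bounds that match Theorems~\ref{th:positive} and~\ref{th:free}. All our instances are \emph{laminar}: any two intervals are disjoint or nested. We reduce from the NP-complete problem SUBSET SUM~\cite[problem SP13]{gj}.

\medskip\noindent
{\bf Instance:} Positive integers $q_1,\ldots,q_m$ with sum $Q$, and an integer $T$ with $1\leq T\leq Q$.\\
{\bf Question:} Is there a set $X\subseteq\{1,\ldots,m\}$ for which $q(X)=\sum_{i\in X}q_i$ equals $T$?

\medskip
Let $\sigma$ be the size of the instance, so that $m\leq\sigma$ and $Q\leq2^\sigma$. We may assume that $\sigma$ is large. Fix an integer $g\geq2$, and put $L=\sigma^g$ and $\eta=2^{-L}$. Then $mQ=2^{o(L)}$.

As in~\cite{durr}, we place short intervals side by side beneath a long one. The construction has two rational parameters $y>\eta Q$ and $\lambda\geq0$. For each $i$ there is an \emph{element interval} of length $\lambda+\eta q_i$, and these intervals follow one another without gaps or overlaps. If $\lambda>0$, each of them contains a \emph{core interval} of length $\lambda$. The \emph{main interval} is the union of the element intervals and a further stretch of length $y-\eta T$.

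Given an ordering, let $X$ be the set of indices whose element interval comes after the main interval. Let $j$ count those $i\in X$ whose core interval also comes after the main interval, with $j=0$ if $\lambda=0$. The main interval then has exposed length
\begin{equation}\label{eq:exposed}
y+j\lambda+\eta\big(q(X)-T\big).
\end{equation}
We say that the construction has \emph{gap} $\Gamma$ if, for some $c_1>0$, every YES-instance has an ordering of cost at most $c_1$, while every ordering with $q(X)\neq T$ costs at least $\Gamma c_1$. On a YES-instance, an algorithm of ratio less than $\Gamma$ must return an ordering with $q(X)=T$. Such an algorithm therefore decides SUBSET SUM.

\begin{lemma}\label{lem:dip}
Let $f\geq0$ be semialgebraic and continuous at $0$, and let $r$ be a dip. The construction with $y=r$ and $\lambda=0$ has
\begin{itemize}
\item[(i)] gap $2^{\Omega(L)}$ if $r$ is unbounded, or if $f(0)=f(r)=0$;
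\item[(ii)] gap $\rim(r)/f(r)-o(1)$ if $f(0)=0$ and $r$ has finite depth;
\item[(iii)] gap $1+\Omega(1/m)$ in every case.
\end{itemize}
\end{lemma}
\begin{proof}
Each element interval has exposed length at most $\eta Q$. By continuity at $0$ and~(F2), their total cost is $mf(0)\pm2^{-\Omega(L)}$ in every ordering. If $X$ is a solution, we place exactly the element intervals with $i\notin X$ before the main interval. By~\eqref{eq:exposed}, the cost is at most
\[
mf(0)+f(r)+2^{-\Omega(L)}.
\]
If $q(X)\neq T$, then the distance from~\eqref{eq:exposed} to $r$ lies in $[\eta,\eta Q]$. By~(F2), the ordering costs at least $2^{\Omega(L)}$ if $r$ is unbounded, and at least
\[
mf(0)+\rim(r)-2^{-\Omega(L)}
\]
if $r$ is bounded. Dividing the lower bounds by the upper bound gives all three claims.
\end{proof}

At a notch, missing the target $T$ costs only a power of $\eta$. We make the other intervals cheaper still, by choosing their lengths near a point of higher order. The core intervals allow this point to be positive.

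\begin{lemma}\label{lem:notch}
Let $f\geq0$ be semialgebraic with $f(0)=0$, and let $r$ be a notch. In polynomial time one can find $y$ and $\lambda$, with $O(L)$ bits each, for which the construction has gap $2^{\Omega(L)}$.
\end{lemma}
\begin{proof}
Let $p=\ord(r)$, so $0<p<\mu$. If $f$ vanishes on the last piece, let $t=0$. Otherwise let $t$ be the \emph{largest} point with $\ord(t)>p$. This point exists and is a breakpoint: a point of positive order inside a piece forces $f$ to vanish on that piece, and then the right end of the piece has order $\infty$. In both cases we can fix a finite $p'$ with $p<p'\leq\ord(t)$.

Choose $y$ on a side of $r$ of order $p$, with $0<|y-r|\leq\eta^{2+p'/p}$. If $t=0$, let $\lambda=0$. Otherwise choose $\lambda$ on a side of $t$ of order $\ord(t)$, with $2\eta Q\leq|\lambda-t|\leq3\eta Q$. Since $r$ and $t$ are fixed algebraic numbers, suitable dyadic rationals with $O(L)$ bits can be found by bisection. The lengths of all element and core intervals lie within $4\eta Q$ of $t$, on a side of order $\ord(t)$.

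Suppose that $X$ is a solution. Begin with the element intervals with $i\notin X$ and, if $\lambda>0$, the core intervals with $i\in X$. These are disjoint, and each costs $O((\eta Q)^{p'})$. Continue with the main interval, which costs $f(y)=O(\eta^{p'})$. All remaining intervals cost $f(0)=0$. The total is at most $2^{-p'L+o(L)}$.

Now consider an ordering with $q(X)\neq T$. The length~\eqref{eq:exposed} equals $r+jt+\xi$, where
\[
\xi=(y-r)+j(\lambda-t)+\eta\big(q(X)-T\big).
\]
If $j=0$, then $|\xi|\geq\eta-\eta^2$. If $j\geq1$, then $|\xi|\geq2\eta Q-\eta Q-\eta^2$. In both cases
\[
\eta/2\leq|\xi|\leq(3m+2)\eta Q=o(1).
\]
Moreover $\ord(r+jt)\leq p$. For $j=0$ this is the definition of $p$. For $j\geq1$ we have $t>0$, and it follows from the maximality of $t$.

The points $r+jt\leq t_s+1$ come from a finite set that depends only on $f$. Both sides of each have order at most $p$, so in this range the main interval costs $\Omega(\eta^p)$. If $r+jt>t_s+1$, then $t>0$, and so $f$ is positive on the last piece. The exposed length lies between $t_s+1/2$ and $O(m)$. By~(F2) applied to $f(1/h)$, it costs at least $\sigma^{-O(1)}\geq\eta^p$. Thus the ordering costs $\Omega(2^{-pL})$, and the gap is $2^{(p'-p)L-o(L)}$.
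\end{proof}

\begin{theorem}\label{th:main}
Let $f\geq0$ be semialgebraic and continuous at $0$.
\begin{itemize}
\item[(a)] If $\theta(f)<\infty$, then every constant ratio greater than $\theta(f)$ is achievable in polynomial time. If in addition $f$ has no dip, then there is an FPTAS.
\end{itemize}
Unless $P=NP$, the following statements hold even for laminar instances.
\begin{itemize}
\item[(b)] No ratio $\rho$ with $1\leq\rho<\theta(f)$ is achievable in polynomial time. Hence the approximation threshold of $f$ is $\theta(f)$.
\item[(c)] If $\theta(f)=\infty$, then no polynomial-time algorithm has ratio $2^{N^{1-\eps}}$ or $2^{n^k}$, for any fixed $\eps>0$ and $k$.
\item[(d)] If $f$ has a dip, then there is no FPTAS.
\end{itemize}
\end{theorem}
\begin{proof}
Part~(a) combines Theorems~\ref{th:positive} and~\ref{th:free}.

If $\theta(f)=\infty$, then either $f$ has an unbounded dip, or $f(0)=0$ and $f$ has a notch or a dip $r$ with $f(r)=0$. Lemma~\ref{lem:dip}(i) or Lemma~\ref{lem:notch} gives the gap $2^{\Omega(L)}$. The instance has $n\leq2\sigma+1$ intervals and $N=O(\sigma^{g+1})$ bits. For a sufficiently large constant $g$, both $n^k$ and $N^{1-\eps}$ are $o(L)$. This proves~(c), and also~(b) when $\theta(f)=\infty$.

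If $1<\theta(f)<\infty$, then $f(0)=0$, and~(b) follows from Lemma~\ref{lem:dip}(ii) applied to a deepest dip. Finally, an FPTAS would beat the gap of Lemma~\ref{lem:dip}(iii) in polynomial time, which proves~(d).
\end{proof}

Example~\ref{ex:dip} follows at once. Its second function satisfies~\eqref{eq:rho}, so the factor $\rho$ in Theorem~\ref{th:general} cannot be lowered unless $P=NP$. Since continuous functions have no dips, we also obtain a dichotomy.

\begin{corollary}
Let $f\geq0$ be continuous and semialgebraic. If $f(0)=0$ and $f$ has a notch, then approximation within $2^{N^{1-\eps}}$ is NP-hard for every $\eps>0$. Otherwise there is an FPTAS. If $f$ is a nonzero polynomial, the first case occurs exactly when $f(0)=0$ and some positive root has smaller multiplicity than another nonnegative root.
\end{corollary}

The positive roots of such a polynomial have even multiplicity. Hence degree at most four guarantees an FPTAS, and the hard function of Example~\ref{ex:poly} has the least possible degree.

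We close with the cost function of~\cite{durr}, which is not semialgebraic.

\begin{theorem}\label{th:zero}
Let $f(x)=0$ if $x$ is a power of two, and $f(x)=x$ otherwise. Deciding whether an ordering of cost $0$ exists is NP-complete, even for laminar intervals with integer endpoints. So, unless $P=NP$, no polynomial-time algorithm has a finite ratio, even one that depends on the input.
\end{theorem}
\begin{proof}
Membership in NP is clear. Take an instance of SUBSET SUM in which, after doubling, all numbers are even. Let $M$ be the least power of two above $Q$, and $Y$ the least power of two above $4mM$. Write $q_i$ as a sum of distinct powers of two. Group $i$ consists of intervals with a common left endpoint. Their lengths are the partial sums of this expansion, together with $M$ and $M+q_i$. Place the groups side by side. Add a main interval that consists of their union and a further stretch of length $Y-T$.

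In any ordering, the main interval has exposed length $Y-T+\sum_iu_i$, where $u_i$ is the length still uncovered in group $i$. Either $u_i\in\{0,q_i\}$ or $M\leq u_i<2M$. So the exposed length lies strictly between $Y/2$ and $2Y$, and it costs nothing only if $\sum_iu_i=T$. Since $T<M$, this requires $u_i\in\{0,q_i\}$ for all $i$, and we obtain a solution of SUBSET SUM.

Conversely, let $X$ be a solution. In a group $i\in X$, select the interval of length $M$. In a group $i\notin X$, select the partial sums in increasing order, and then the interval of length $M+q_i$. All these exposed lengths are powers of two. Next select the main interval, whose exposed length is $Y$. The remaining intervals cost $f(0)=0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For nonnegative semialgebraic cost functions that are continuous at $0$, the approximability of interval ordering is determined by the value $f(0)$, the dips and the notches, unless $P=NP$. Four kinds of behavior occur: an FPTAS, a PTAS without an FPTAS, a finite threshold greater than one, and exponential inapproximability. Nonnegative evaluable monotone functions always have an FPTAS, whether or not they are semialgebraic.

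We have not classified the semialgebraic functions that are discontinuous at $0$, although Theorems~\ref{th:general} and~\ref{th:positive} apply to many of them. We also do not know when a finite threshold greater than one is attained exactly. Finally, our running times are polynomials of high degree, and a practical scheme for monotone costs would be of interest.

\begin{thebibliography}{11}

\bibitem{durr}
C.~D\"urr, M.~Queyranne, F.C.R.~Spieksma, F.~Talla Nobibon, and G.J.~Woeginger.
\newblock The interval ordering problem.
\newblock {\em Discrete Applied Mathematics}, 160:1094--1103, 2012. arXiv:1112.0534.

\bibitem{pf}
S.~Pawlowski and V.~Froese.
\newblock Computational complexity of the interval ordering problem.
\newblock {\em Discrete Mathematics and Theoretical Computer Science}, 29:2, \#1, 2027. arXiv:2604.24237.

\bibitem{souza}
M.~Souza, W.~da Rocha, and C.~Lavor.
\newblock Optimal ordering of distance constraints in the discretizable molecular distance geometry problem.
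\newblock arXiv:2612.33423, 2026.

\bibitem{bcr}
J.~Bochnak, M.~Coste, and M.-F.~Roy.
\newblock {\em Real Algebraic Geometry}.
\newblock Springer, 1998.

\bibitem{dm}
L.~van den Dries and C.~Miller.
\newblock Geometric categories and o-minimal structures.
\newblock {\em Duke Mathematical Journal}, 84:497--540, 1996.

\bibitem{tz}
G.~Tsaggouris and C.~Zaroliagis.
\newblock Multiobjective optimization: improved FPTAS for shortest paths and non-linear objectives with applications.
\newblock {\em Theory of Computing Systems}, 45:162--186, 2009.

\bibitem{yn}
G.~Yang and E.~Nikolova.
\newblock Approximation algorithms for route planning with nonlinear objectives.
\newblock In {\em Proceedings of AAAI}, 2016. arXiv:1511.07412.

\bibitem{hassin}
R.~Hassin.
\newblock Approximation schemes for the restricted shortest path problem.
\newblock {\em Mathematics of Operations Research}, 17:36--42, 1992.

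\bibitem{kmps}
H.~Kellerer, R.~Mansini, U.~Pferschy, and M.G.~Speranza.
\newblock An efficient fully polynomial approximation scheme for the subset-sum problem.
\newblock {\em Journal of Computer and System Sciences}, 66:349--370, 2003.

\bibitem{bn}
K.~Bringmann and V.~Nakos.
\newblock A fine-grained perspective on approximating Subset Sum and Partition.
\newblock In {\em Proceedings of SODA}, 2021. arXiv:1912.12529.

\bibitem{gj}
M.R.~Garey and D.S.~Johnson.
\newblock {\em Computers and Intractability: A Guide to the Theory of NP-Completeness}.
\newblock W.H.~Freeman, 1979.

\end{thebibliography}
\end{document}
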